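# LAMP: Near-Optimal Query-Level Search for Constrained Model Selection in Compound AI Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing a language model for each module of a compound AI system, at minimum average cost under a quality constraint, is a noisy optimization problem in which each observation tests one configuration on one of $Q$ queries. The SCOPE algorithm of Huang et al. solves it with a simple-regret bound that grows linearly in $Q$. Kernel-bandit methods can remove this factor by drawing a fresh query for every observation, but they then pay for the differences between queries as if these were noise.

We propose LAMP, which learns how configurations covary across queries and uses this in a multilevel estimator. Under the assumptions of SCOPE, and for every kernel, LAMP returns a feasible configuration with high probability. We bound its regret by an explicit function of the kernel's widths, $Q$, the noise level $R$ and the norm bound $B$. Up to logarithms, the bound is optimal for every decay profile of the widths. It is also optimal for the kernels used with SCOPE when the number of modules is fixed. There, reaching accuracy $\varepsilon$ over a configuration space $\Theta$ takes

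$$\tilde\Theta\Big(\frac{|\Theta|R^2}{\varepsilon^2}+\min\Big\{|\Theta|Q,\ \frac{|\Theta|B}{\varepsilon}+\frac{B^2}{\varepsilon^2}\Big\}\Big)$$

observations. This is up to $B/\varepsilon$ times fewer than any nonadaptive method needs.

## 1 Introduction

Compound AI systems chain several calls to large language models (LLMs), and their running cost depends heavily on which model serves each module. Huang, Zhang, Jin and Xiao [1] posed the problem of finding the cheapest assignment whose average quality on a dataset meets a threshold. Their algorithm, SCOPE, evaluates configurations one query at a time. Their main theorem shows that its output is feasible with high probability and that its cost approaches the optimum.

That theorem does not show that query-level evaluation saves observations. The number it requires grows as $Q^2$, whereas evaluating the full dataset costs only a factor $Q$. A standard reduction does better: draw a random query each time and run an optimal kernel-bandit method [2–4]. Up to logarithms, its regret after $\tau$ observations is $(R+B)\sqrt{\gamma/\tau}$, where $\gamma$ is the information gain. Here the variation between queries, of size $B$, acts as extra noise. Unlike noise, however, this variation is reproducible, because the same query can be run under several configurations.

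We determine how much this is worth. Our algorithm, LAMP, has regret

$$\tilde O\Big(R\sqrt{\frac{\gamma}{\tau}}+\frac{B}{\sqrt\tau}+\frac{B\gamma}{\tau}\Big),$$

where $\gamma\ge1$ bounds the information gain at regularization $R^2/B^2$. Thus $B$ no longer multiplies $\sqrt{\gamma/\tau}$. The full theorem is sharper, since it also exploits the finiteness of the dataset, and it comes with matching lower bounds. The gain over earlier methods arises when $R\ll B$, that is, when rerunning a query changes the outcome much less than switching queries can. For $R\ge B$ we recover the kernel-bandit rate.

Our contributions are the following.

- We give an algorithm that learns multilevel predictors from a few noisy pilot queries (Section 3).
- We prove feasibility and regret guarantees for every kernel, dataset size and noise level. Up to logarithms, they improve SCOPE's regret bound by at least a factor $Q$, and the time at which it starts to apply by at least $Q^2$ (Section 4).
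- We prove lower bounds that match both the regret and the required feasibility margin. We also show that nonadaptive methods, including standard multilevel Monte Carlo, cannot attain our rate (Section 4 and Appendix B).

## 2 Preliminaries

### 2.1 Problem Formulation

**Compound AI system.** We use the model of [1]. Each of $N$ modules takes one of $M$ models, so the configurations form a set $\Theta$ of size $M^N$. The dataset $\mathcal Q$ contains $Q$ queries. On query $q$, configuration $\theta$ has expected cost $\ell_c(\theta,q)\in[C_{\min},C_{\max}]$ and expected quality $\ell_s(\theta,q)\in[0,1]$. Their averages over $\mathcal Q$ are $c(\theta)$ and $s(\theta)$.

A reference configuration $\theta_0$ of known quality and a tolerance $\epsilon_0\in(0,1)$ determine the threshold $s_0=(1-\epsilon_0)s(\theta_0)$. Put $\ell_g=s_0-\ell_s$ and $g=s_0-s$.

**Problem 1** ([1]). Find $\theta^\star\in\arg\min\{c(\theta):g(\theta)\le0\}$.

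An *observation* at $(\theta,q)$ returns noisy values of $\ell_c(\theta,q)$ and $\ell_g(\theta,q)$. An algorithm halts after $\tau$ observations and outputs $\theta_{\rm out}$. It is *$\delta$-correct* if $\Pr[g(\theta_{\rm out})\le0]\ge1-\delta$ on every instance. Its *simple regret* is $\mathrm{SR}(\tau)=c(\theta_{\rm out})-c(\theta^\star)$. We call $\Delta=-g(\theta^\star)$ the *margin*.

**Kernel widths.** Fix a positive definite kernel matrix $K\in\mathbb R^{\Theta\times\Theta}$ with unit diagonal, written as $K_{\theta\theta'}=\langle\phi(\theta),\phi(\theta')\rangle$. Its RKHS norm is $\|f\|_K=(f^\top K^{-1}f)^{1/2}$. Its *Kolmogorov widths* are

$$w_m=\min_{\dim V\le m}\ \max_{\theta\in\Theta}\ \mathrm{dist}(\phi(\theta),V),\qquad m=0,1,\dots,$$

where $V$ ranges over linear subspaces. They are nonincreasing, $w_0=1$, and $w_m=0$ exactly when $m\ge|\Theta|$. For $\lambda>0$, the information gain $\gamma_T$ is the maximum of $\frac12\log\det(I+K_{SS}/\lambda)$ over lists $S$ of $T$ configurations, with repetitions allowed.

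**The rate.** Section 4.1 specifies norm bounds $B_c,B_g$ and noise levels $R_c,R_g$. We drop the subscript $\zeta\in\{c,g\}$ when a statement applies to both. For a nonincreasing, eventually zero sequence $u$ in $[0,1]$ and an integer $T\ge1$, define

$$
\begin{aligned}
\mathcal E(T;u)=\max\Big\{\ &\max_{m\ge0}\ \min\Big\{Bu_m,\ R\sqrt{\tfrac{m+1}{T}}\Big\},\\
&\max_{m\ge\lfloor T/Q\rfloor}Bu_m\min\Big\{1,\tfrac{m+1}T\Big\},\quad \frac{Bu_{\lfloor T/Q\rfloor}}{\sqrt T}\ \Big\}.
\end{aligned}\tag{1}
$$

Write $\mathcal E(T)=\mathcal E(T;w)$. The first term is due to noise. The second is due to rare queries with large effects, and the third to small variation spread over many queries.

The rate is nonincreasing in $T$. Comparing the terms of (1) also shows that, for an integer $a\ge1$,

$$u'_m\le u_{\lfloor m/a\rfloor}\ \text{ for all }m\quad\Longrightarrow\quad\mathcal E(aT;u')\le\mathcal E(T;u).\tag{2}$$

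**Notations.** For a positive semidefinite (PSD) matrix $G$, let $[G]$ be its largest diagonal entry. Logarithms are natural unless marked, and $\tilde O$ hides powers of $\log(|\Theta|\tau/\delta)$.

### 2.2 Existing Solutions

**SCOPE.** Theorem 4.2 of [1] states that SCOPE is $\delta$-correct and that, with probability at least $1-\delta$,

$$\mathrm{SR}(\tau)\le\frac{\mathsf A}{\sqrt{\tau'-\mathsf B\,\tau'^{\,2\alpha}-\mathsf C}}$$

whenever $\Delta>0$ and the radicand is positive. Here $\alpha\in(0,1/2)$, and $\tau'\le\tau$ counts the observations after initialization. (The information gain in [1] is written over sets. We allow repetitions, because the proof there applies it to repeated observations.)

Put $W_\zeta=(B_\zeta+R_\zeta/\sqrt\lambda)\sqrt{(\lambda+1)\gamma_\tau}$. The constants satisfy $\mathsf A\ge8QW_c$, $\mathsf B\ge16Q^2W_g^2$ and $\mathsf C\ge\Delta^{-1/\alpha}$. Consequently,

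$$\text{the bound is at least }\ \frac{8QW_c}{\sqrt\tau},\qquad\text{and it applies only if }\ \tau\ge\frac{16Q^2W_g^2}{\Delta^2}.\tag{3}$$

**Kernel bandits.** For a single function, order-optimal bounds are known [2–4], as is a general lower bound in terms of the information gain [5]. Camilleri et al. [6] give instance-dependent guarantees under unknown linear constraints. These methods apply to Problem 1 if each evaluation uses either the whole dataset or a fresh random query.

**Multilevel Monte Carlo.** Estimating an average at all parameter values is known as parametric integration. The multilevel method [7, 8] evaluates many queries at few configurations and few queries at many configurations. With fixed interpolation rules, its error from query variation is of order $\max_{m\ge\lfloor T/Q\rfloor}Bw_m\min\{1,\sqrt{(m+1)/T}\}$, up to logarithms.

**Limitations.** None of these approaches learns which configurations vary together across queries. To our knowledge, they give the best worst-case bounds previously available for Problem 1. The last two terms of (1) can be polynomially smaller than all of them.

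## 3 LAMP

LAMP stands for **L**earned **A**daptive **M**ultilevel **P**robing.

### 3.1 Main Procedure

LAMP works in epochs. Each epoch estimates $c$ and $g$ uniformly over $\Theta$ and selects the configuration of least estimated cost among those certified feasible. Set $C_0=3000$. We have not optimized any constants.

> **Algorithm 1: LAMP$(\Lambda,\delta)$**
>
> 1. Set $\theta_{\rm out}\leftarrow\theta_0$.
> 2. For $p=0,1,\dots$, with $T=2^p$ and $\delta_p=\delta/(2(p+1)(p+2))$:
>    - compute $\hat c\leftarrow\mathrm{Estimate}(c,T,\delta_p)$ and $\hat g\leftarrow\mathrm{Estimate}(g,T,\delta_p)$;
>    - let $\theta_{\rm out}$ minimize $\hat c$ over $\{\theta_0\}\cup\{\theta:\hat g(\theta)+C_0\mathcal E_g(T)\le0\}$.
> 3. As soon as the total observed cost exceeds the budget $\Lambda$, halt and return the current $\theta_{\rm out}$.

The next two subsections describe $\mathrm{Estimate}(\zeta,T,\delta)$. Write $f_q=\ell_\zeta(\cdot,q)$ and $\bar f=Q^{-1}\sum_qf_q$.

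### 3.2 Predictor Calibration

**Rules.** A *rule* consists of a list $S$ of configurations and a matrix $A$, with rows indexed by $\Theta$ and columns by $S$, whose rows have Euclidean norm at most 1. We identify it with the linear map $Pf=Af|_S$. To *run* it on $q$, observe each entry of $S$ on $q$ and multiply the results by $A$. The output is $Pf_q+A\eta$, where $\eta$ is the noise vector.

For a PSD matrix $G$ and $\mu>0$, the procedure $\mathrm{Design}(G,m,\mu)$ starts from any list $S$ of $8m$ configurations. It replaces one entry at a time, for as long as some replacement multiplies $\det(G_{SS}+\mu I)$ by more than $3/2$. It then returns $S$ and $A=G_{\Theta S}(G_{SS}+\mu I)^{-1}$. For $m=0$ it returns the empty rule $P=0$.

**Levels.** Set

$$\rho=\mathcal E(T),\qquad m_*=\min\{m:Bw_m\le\rho\},\qquad L=\lceil\log(30|\Theta|T/\delta)\rceil,$$

$$m_j=\min\{2^j(\lfloor T/Q\rfloor+1)-1,\ m_*\},\qquad n_j=\frac T{m_j+1}.$$

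Let $J$ be the first index with $m_J=m_*$. For $0\le j\le J$, let $P_j=\mathrm{Design}(K,m_j,8w_{m_j}^2)$, with matrix $A_j$. If $w_{m_j}=0$, let $P_j=I$ instead, which observes every configuration. For $i<J$, define

$$D_i=P_{i+1}-P_i,\qquad V_i=A_{i+1}A_{i+1}^\top+A_iA_i^\top .$$

The rules $P_j$ depend only on the kernel. Calibration adds to each of them a learned correction $\Pi_j$.

> **Algorithm 2: Calibration**
>
> 1. For each $i<J$, draw $\nu_i=\lceil16JLn_i\rceil$ independent uniform queries. On each, run $P_{i+1}$ and $P_i$ and take the difference $y$ of the outputs. Let $\widehat\Sigma_i$ be the average of $yy^\top$.
> 2. For each $j<J$, form
> $$G_j=\sum_{i=j}^{J-1}\Big(\widehat\Sigma_i+\frac{B^2}{n_i}D_iKD_i^\top+\rho^2n_jV_i\Big)+B^2(I-P_J)K(I-P_J)^\top.$$
> 3. For each $j<J$, put $d_j=\min\{m_j,\lfloor n_j\rfloor\}$ and $\Pi_j=\mathrm{Design}(G_j,\,Jd_j,\,1400J\rho^2n_j)$. Put $\Pi_J=0$.

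The *level-$j$ predictor* runs $P_j$ and $\Pi_j$ on a query $q$, obtaining outputs $Z$ and $Z'$. It returns $Z_j(q)=(I-\Pi_j)Z+Z'$.

The idea is as follows. The second-moment matrix of the queries has trace at most $B^2$ in the RKHS geometry. Once its top $d$ directions are cancelled, every remaining direction has variance at most $B^2/(d+1)$. The difficulty is that the pilot sample is noisy and can be far smaller than the dimension. We handle this by keeping the correction sparse, so that the pilot noise need only be controlled on sparse vectors.

### 3.3 Confidence Bounds

After calibration, one *replicate* is the vector

$$Y=\operatorname{avg}Z_0(q)+\sum_{j<J}\operatorname{avg}\big(Z_{j+1}(q)-Z_j(q)\big).\tag{4}$$

The first average uses every query of $\mathcal Q$ exactly $\lceil(J+1)n_0/Q\rceil$ times. The $j$-th average in the sum uses $\lceil J^3n_j\rceil$ fresh uniform queries, with the same query for both predictors. Every run makes new observations.

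Estimate returns the coordinatewise median $\hat f$ of $4L$ replicates. The confidence bounds are $\hat f\pm C_0\mathcal E(T)$.

## 4 Theoretical Analysis

### 4.1 Assumptions

We make the two assumptions of [1], with known constants $R_c,R_g\ge0$ and $B_c,B_g>0$.

**Assumption 1** (Noise). Observation $t$ returns $\ell_\zeta(\theta_t,q_t)+\eta_{\zeta,t}$ for $\zeta\in\{c,g\}$. Conditionally on the past, including the choice of $(\theta_t,q_t)$, we have $\mathbb E\,e^{u\eta_{\zeta,t}}\le e^{u^2R_\zeta^2/2}$ for all real $u$.

**Assumption 2** (Norm bound). $\|\ell_\zeta(\cdot,q)\|_K\le B_\zeta$ for all $q\in\mathcal Q$ and $\zeta\in\{c,g\}$.

In particular, we assume no similarity between queries and no low-rank structure.

### 4.2 Guarantees

The upper bounds are proved in Appendix A and the lower bounds in Appendix B. We begin with the confidence bounds.

**Theorem 4.1.** *Under Assumptions 1–2, $\mathrm{Estimate}(\zeta,T,\delta)$ makes $O\big(T\log^5(2T)\log(2|\Theta|T/\delta)\big)$ observations. With probability at least $1-\delta$, it satisfies $\|\hat f-\bar f\|_\infty\le C_0\mathcal E_\zeta(T)$.*

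Our main result follows from it.

**Theorem 4.2.** *There is an absolute constant $C_1$ with the following property. Put*

$$T_\tau=\Big\lfloor\frac{\tau}{C_1\log^5(2\tau)\log(2|\Theta|\tau/\delta)}\Big\rfloor .$$

*Under Assumptions 1–2, with probability at least $1-\delta$, the output of LAMP is feasible whenever the run is halted. On the same event, if $T_\tau\ge1$, then*

$$c(\theta_{\rm out})\le c(\theta)+2C_0\mathcal E_c(T_\tau)\quad\text{for every }\theta\text{ with }g(\theta)\le-2C_0\mathcal E_g(T_\tau).$$

*In particular, $\mathrm{SR}(\tau)\le2C_0\mathcal E_c(T_\tau)$ as soon as $2C_0\mathcal E_g(T_\tau)\le\Delta$.*

The theorem gives a guarantee even when $\Delta=0$. To compare it with (3), we express the rate through the information gain.

**Corollary 1.** *For every $\lambda>0$, with $\Gamma=\lceil2\gamma_T\rceil$,*

$$\mathcal E(T)\le\max\Big\{R\sqrt{\frac\Gamma T},\ \ 2B\sqrt{\frac{\lambda\Gamma}T},\ \ \frac{B\Gamma}T,\ \ \frac B{\sqrt T}\Big\}.$$

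Since also $\mathcal E\le B$, this gives $\mathcal E_\zeta(T)=O(W_\zeta/\sqrt T)$ for $T\le\tau$, provided $\gamma_\tau\ge1/2$. That condition holds once $\tau\ge2\lambda$. So LAMP has regret $\tilde O(W_c/\sqrt\tau)$ after $\tilde O(W_g^2/\Delta^2)$ observations, which removes the factors $Q$ and $Q^2$ from (3). For $R>0$, the choice $\lambda=R^2/B^2$ gives the stronger bound stated in the introduction.

**Tightness.** For the next two corollaries, suppose that $C_{\min}=0$, $C_{\max}\ge B_c$ and $B_g\le1/2$, so that the hard instances fit in the allowed ranges. Suppose also that $\bar m=\lfloor(|\Theta|-1)/64\rfloor\ge1$. The first corollary shows that, however the widths decay, no better bound in terms of them is possible.

**Corollary 2.** *Let $1=u_0\ge\dots\ge u_{\bar m-1}>0$, and let $u_m=0$ for $m\ge\bar m$. There is a kernel on $\Theta$ for which the following hold for all $T$, $Q$, $R_c$ and $R_g$.*

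1. *$\mathcal E_\zeta(128T)\le\mathcal E_\zeta(T;u)$.*
2. *Every algorithm with at most $T$ observations has regret $\Omega(\mathcal E_c(T;u))$, with probability at least $1/2$, on some instance.*
3. *If $\mathcal E_g(T;u)>0$, every such algorithm that is $\frac18$-correct fails on some instance with margin $\Omega(\mathcal E_g(T;u))$: with probability at least $1/2$ it returns $\theta_0$, whose regret is a positive constant independent of $T$.*

The experiments of [1] use the Matérn-5/2 and squared exponential kernels, with the square root of the Hamming distance as metric. For these we obtain the sample complexity itself. Let $T^\star(\varepsilon,\Delta)$ be the least number of observations with which a $\frac18$-correct algorithm can achieve $\mathrm{SR}\le\varepsilon$, with probability at least $7/8$, on all instances that have an optimum of margin at least $\Delta$.

**Corollary 3.** *For either kernel there is $a_N>0$, depending only on $N$, such that for $0<\varepsilon\le a_NB_c$ and $0<\Delta\le a_NB_g$,*

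$$a_N\big(H_c(\varepsilon)+H_g(\Delta)\big)\ \le\ T^\star(\varepsilon,\Delta)\ \le\ \tilde O\big(H_c(\varepsilon)+H_g(\Delta)\big),$$

*where*

$$H_\zeta(\varepsilon)=\frac{|\Theta|R_\zeta^2}{\varepsilon^2}+\min\Big\{|\Theta|Q,\ \frac{|\Theta|B_\zeta}\varepsilon+\frac{B_\zeta^2}{\varepsilon^2}\Big\}.$$

**Table 1.** Observations for cost accuracy $\varepsilon$ with these kernels. Here $n=\lvert\Theta\rvert$, and logarithms and constants depending on $N$ are omitted.

| Method | Observations |
|---|---|
| SCOPE's guarantee ($\lambda\le1$) | at least $nQ^2(B^2+R^2)/\varepsilon^2$ |
| Full-dataset evaluation | $nR^2/\varepsilon^2+nQ$ |
| Fresh random queries | $nR^2/\varepsilon^2+nB^2/\varepsilon^2$ |
| Any nonadaptive method (Theorem B.1) | at least $nR^2/\varepsilon^2+\min\{nQ,\ nB^2/\varepsilon^2\}$ |
| **LAMP (optimal)** | $nR^2/\varepsilon^2+\min\{nQ,\ nB/\varepsilon+B^2/\varepsilon^2\}$ |

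For example, let $B$ be a constant, $R^2\le\varepsilon$, $Q\ge\varepsilon^{-2}$ and $|\Theta|\ge1/\varepsilon$. Every earlier row is then at least of order $|\Theta|/\varepsilon^2$, while LAMP needs $\tilde O(|\Theta|/\varepsilon)$.

**Limits of the result.** The guarantees are worst-case. We do not claim that (1) is tight for every individual kernel, or when $B$ is much larger than the range of the losses. In the latter case one may treat a fresh random query as noise, which sets $Q=1$ and adds a quarter of the squared range to $R^2$. Theorem 4.1 covers that reformulation too, so LAMP can use whichever of the two rates is smaller.

### 4.3 Computational Complexity

The determinant in Design lies between $\mu^{8m}$ and $(\mu+[G])^{8m}$. Hence Design makes $O(m\log(1+[G]/\mu))$ replacements. Each replacement, and every other step of LAMP, takes time polynomial in $|\Theta|$ and $\tau$.

Exact widths are not needed. The proofs remain valid if $w$ is replaced by any nonincreasing sequence of upper bounds that starts at 1 and vanishes exactly from $|\Theta|$ onward.

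To compute such a sequence, take each $m\ge1$ with $8m<|\Theta|$. Halve $\mu$, starting from 1, until $\mathrm{Design}(K,m,\mu)$ first violates the conclusion of Lemma A.1. The last successful value is at most $16w_m^2$, and its $8m$ points certify $w_{8m}\le\sqrt\mu$. By (2), using these bounds changes only the constants.

## 5 Additional Related Work

**Adaptive parametric integration.** Closest in spirit is the work of Heinrich [9], who showed that adaptivity gives polynomial gains for vector-valued mean computation on certain $L_p$ balls and Sobolev classes. His algorithm uses exact evaluations and allocates them by estimating norms. We treat arbitrary kernels and noisy evaluations, and we learn covariances. Estimating covariances from pilot samples is common in multifidelity Monte Carlo [10, 11]. Our telescoping sum (4) is the multilevel idea of [7, 8]. Our lower bounds combine the sparse and random-sign inputs of that literature with the disjoint bumps of [12, 13].

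**Sampling designs.** Design is the exchange method for D-optimal design; see Madan et al. [14]. Comparisons between sampling errors and widths in the uniform norm are known [15, 16], and [16] also uses kernel D-optimal designs. Lemma A.1 is a version of such a comparison with control of the noise, and we do not regard it as new. The proof of Corollary 1 is related to the posterior-variance bound of [4].

**Model selection on shared queries.** Bayesian optimization has been extended to sums [17] and to common random numbers [18]. Correlations between candidates are exploited in best-arm identification [19] and in recent LLM evaluation methods [20, 21]. These works address different models and do not give a minimax rate for Problem 1.

## 6 Conclusion

We have bounded the regret and the required margin in constrained LLM selection by a single rate, which separates noise from variation between queries. The rate is optimal up to logarithms for every profile of kernel widths, and attaining it requires adaptivity. Instance-dependent bounds, smaller logarithmic factors and an empirical evaluation remain open.

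## A Proofs

### A.1 Preliminaries of Proofs

We use the matrix Chernoff bound [22, Theorem 1.1]. If $Y_1,\dots,Y_\nu$ are independent $d\times d$ PSD matrices with mean $I$ and norm at most $b$, then their average dominates $I/2$ except with probability $d\,e^{-\nu/(8b)}$.

**Lemma A.1.** *Suppose $G\preceq F+U$, where all three matrices are PSD, $\operatorname{rank}F\le m$ and $8[U]\le\mu$. Then $\mathrm{Design}(G,m,\mu)$ returns a matrix $A$ with row norms at most 1, and its map $P$ satisfies $[(I-P)G(I-P)^\top]\le\mu$.*

*Proof.* The case $m=0$ is immediate. Otherwise, write $G_{\theta\theta'}=\langle\psi(\theta),\psi(\theta')\rangle$ and $S=(\theta^1,\dots,\theta^{8m})$. Define

$$\sigma_S^2(\theta)=\min_a\Big\{\big\|\psi(\theta)-\textstyle\sum_ia_i\psi(\theta^i)\big\|^2+\mu\|a\|^2\Big\}.$$

The minimizer is row $\theta$ of $A$. Both claims therefore follow if $\sigma^2_S(\theta)\le\mu$ for all $\theta$.

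Let $S-i$ denote $S$ without its $i$-th entry. Taking Schur complements, placing $\theta$ in position $i$ gives the determinant

$$\det(G_{S-i,S-i}+\mu I)\,\big(\mu+\sigma^2_{S-i}(\theta)\big).$$

Also, the $i$-th diagonal entry of $(G_{SS}+\mu I)^{-1}$ is $1/(\mu+\sigma_{S-i}^2(\theta^i))$. The function $X\mapsto\operatorname{tr}X(X+\mu I)^{-1}$ is monotone and subadditive on PSD matrices, so

$$\sum_i\Big(1-\frac\mu{\mu+\sigma^2_{S-i}(\theta^i)}\Big)=\operatorname{tr}G_{SS}(G_{SS}+\mu I)^{-1}\le m+\frac{8m[U]}\mu\le2m.$$

Some summand is at most $1/4$. For that index, $\mu+\sigma^2_{S-i}(\theta^i)\le4\mu/3$. The stopping condition then gives $\mu+\sigma_{S-i}^2(\theta)\le2\mu$ for every $\theta$. Finally, $\sigma_S^2\le\sigma_{S-i}^2$. ∎

### A.2 Proof of Theorem 4.1

**Properties of the levels.** Write $f_q=K^{1/2}x_q$ with $\|x_q\|\le B$, and let $X=Q^{-1}\sum_qx_qx_q^\top$.

Project the features onto an optimal $m$-dimensional subspace and onto its orthogonal complement. This gives $K=F+U$ with $\operatorname{rank}F\le m$ and $[U]=w_m^2$. Lemma A.1 and the triangle inequality now yield

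$$[(I-P_j)K(I-P_j)^\top]\le8w_{m_j}^2,\qquad[D_iKD_i^\top]\le32w_{m_i}^2,\qquad[V_i]\le2.\tag{5}$$

In particular, $\|(I-P_J)f_q\|_\infty\le\sqrt8\,\rho$.

The second term of (1) at $m=T$ shows that $m_*\le T$. Hence $J\le\log_2(2T)$, and also $J\le T$. If $m_*\ge1$, then $Bw_{m_*-1}>\rho$, so the first term of (1) forces

$$R^2m_*/T\le\rho^2.\tag{6}$$

For $j<J$ we have $\lfloor T/Q\rfloor\le m_j<m_*$. By (6) and the last two terms of (1),

$$n_j\ge1,\qquad R^2\le\rho^2n_j,\qquad Bw_{m_j}\le\rho n_j,\qquad B^2w_{m_j}^2\le\rho^2n_j(d_j+1).\tag{7}$$

For the last inequality, combine $Bw_{m_j}\le\rho n_j$ with $B^2w_{m_j}^2\le\rho^2T=\rho^2n_j(m_j+1)$, and use $\min\{n_j,m_j+1\}\le d_j+1$. Note that (7) implies $\rho>0$ when $J\ge1$.

**The pilot sample.** A pilot vector at level $i$ has the form $y=D_if_q+\xi$, where $\xi$ is noise. Let $\widehat X_i$ and $\Xi_i$ be the averages of $x_qx_q^\top$ and $\xi\xi^\top$ over that level's sample.

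**Lemma A.2.** *With probability at least $1-2\delta/3$, the following hold for all $0\le j\le i<J$.*

- *(a) $X\preceq2\widehat X_i+(B^2/n_i)I$.*
- *(b) $z^\top\Xi_iz\le17\rho^2n_j\,z^\top V_iz$ for every $z$ with at most $9Jn_j$ nonzero entries.*

*Proof.* For (a), put $\mu=B^2/n_i$ and consider the matrices

$$(X+\mu I)^{-1/2}(x_qx_q^\top+\mu I)(X+\mu I)^{-1/2}.$$

They have mean $I$ and norm at most $n_i+1\le2n_i$. By the matrix Chernoff bound, $\widehat X_i+\mu I\succeq(X+\mu I)/2$ except with probability $|\Theta|e^{-L}$. This is (a). Summing over $i$ costs at most $\delta/3$.

For (b), we may assume $R>0$. Fix $z$ with $z^\top V_iz=1$. Conditionally on the earlier pilot runs, $z^\top\xi$ is $R$-sub-Gaussian. Integrating its moment generating function against $\mathcal N(0,1/(2R^2))$ gives

$$\mathbb E\exp\big((z^\top\xi)^2/(4R^2)\big)\le\sqrt2 .$$

By iterated conditioning and Markov's inequality, for every integer $l\ge1$,

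$$\Pr\big[z^\top\Xi_iz>R^2(2+4lL/\nu_i)\big]\le e^{-lL}.$$

Now fix a support of size $l$. If $z^\top V_iz=0$, then $z^\top\xi=0$. Modulo such vectors, the unit sphere of the seminorm $(z^\top V_iz)^{1/2}$ on this support has a $\frac12$-net of size at most $5^l$. The supremum of $z^\top\Xi_iz$ on the sphere is at most four times its maximum on the net.

A union bound over levels, sizes, supports and net points costs at most $J\sum_{l\ge1}(5|\Theta|e^{-L})^l\le\delta/3$. Outside this event, every $z$ with $l\le9Jn_j$ nonzero entries satisfies

$$z^\top\Xi_iz\le4R^2\Big(2+\frac{9n_j}{4n_i}\Big)z^\top V_iz\le17\rho^2n_j\,z^\top V_iz,$$

because $R^2\le\rho^2n_i$ and $n_i\le n_j$. ∎

Condition on a pilot sample satisfying Lemma A.2. Put $\Sigma_i=D_iK^{1/2}\widehat X_iK^{1/2}D_i^\top$, the noiseless counterpart of $\widehat\Sigma_i$. Then

$$\widehat\Sigma_i\preceq2\Sigma_i+2\Xi_i,\qquad\Sigma_i\preceq2\widehat\Sigma_i+2\Xi_i.\tag{8}$$

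**The learned matrices are nearly of low rank.** Fix $j<J$. Since $\operatorname{tr}\widehat X_i\le B^2$, the matrix $\widehat X_i$ is dominated by its top $d_j$ spectral components plus $\frac{B^2}{d_j+1}I$. By (8), it follows that $G_j\preceq F+U$, where $\operatorname{rank}F\le Jd_j$ and

$$U=\sum_{i=j}^{J-1}\Big(\frac{2B^2}{d_j+1}D_iKD_i^\top+2\Xi_i+\frac{B^2}{n_i}D_iKD_i^\top+\rho^2n_jV_i\Big)+B^2(I-P_J)K(I-P_J)^\top .$$

Apply (5), (7), and Lemma A.2(b) with coordinate vectors. The four terms in each summand have diagonal entries at most $64$, $68$, $32$ and $2$ times $\rho^2n_j$, respectively. The final term contributes at most $8\rho^2$. Hence $[U]\le174J\rho^2n_j$, and Lemma A.1 applies to $\Pi_j$.

For every $\theta$, the vector $z=(I-\Pi_j)^\top e_\theta$ therefore satisfies

$$z^\top G_jz\le1400J\rho^2n_j.\tag{9}$$

It has at most $8Jd_j+1\le9Jn_j$ nonzero entries, so Lemma A.2(b) applies to it.

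**Error of a predictor.** Let $A_j'$ be the matrix of $\Pi_j$, and let $\eta,\eta'$ be the noise vectors of the two runs. Then

$$Z_j(q)(\theta)-f_q(\theta)=-z^\top(I-P_j)f_q+\big(z^\top A_j\eta+e_\theta^\top A_j'\eta'\big).$$

Given the past and $q$, the term in parentheses has mean zero. Since $\rho^2n_jV_j\preceq G_j$, (7) and (9) bound its variance by

$$R^2\big(z^\top A_jA_j^\top z+1\big)\le1401J\rho^2n_j.\tag{10}$$

For the first term, let $q$ be uniform. Lemma A.2 and (8) give, for $j\le i<J$,

$$
\begin{aligned}
\mathbb E_q(z^\top D_if_q)^2&\le2z^\top\Sigma_iz+\frac{B^2}{n_i}z^\top D_iKD_i^\top z\\
&\le z^\top\Big(4\widehat\Sigma_i+68\rho^2n_jV_i+\frac{B^2}{n_i}D_iKD_i^\top\Big)z .
\end{aligned}
$$

Moreover, $(z^\top(I-P_J)f_q)^2\le B^2z^\top(I-P_J)K(I-P_J)^\top z$. The decomposition $I-P_j=\sum_{i=j}^{J-1}D_i+(I-P_J)$ has at most $2J$ terms, so Cauchy–Schwarz gives

$$\mathbb E_q\big(z^\top(I-P_j)f_q\big)^2\le136J\,z^\top G_jz .$$

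Together with (9) and (10), this shows that for a fresh uniform query, conditionally on the past,

$$\mathbb E\big(Z_j(q)(\theta)-f_q(\theta)\big)^2\le2\cdot10^5J^2\rho^2n_j\qquad(j<J).\tag{11}$$

If $J\ge1$, the corresponding error of $Z_J$ is at most $8\rho^2+R^2\le9\rho^2n_{J-1}$.

**Error of a replicate.** Given $q$, the mean of $Z_j(q)$ is $f_q-(I-\Pi_j)(I-P_j)f_q$. The means in (4) thus telescope to $P_J\bar f$, which is within $\sqrt8\rho$ of $\bar f$.

The deviation $Y(\theta)-(P_J\bar f)(\theta)$ is a sum of martingale differences, so their variances add. They are bounded as follows.

- By (11), each term $Z_{j+1}(q)(\theta)-Z_j(q)(\theta)$ has conditional second moment at most $8\cdot10^5J^2\rho^2n_j$. The $J$ averages of such terms contribute at most $8\cdot10^5\rho^2$ in total.
- The first average in (4) uses all queries equally often, so its only randomness is noise. It has at least $(J+1)n_0$ terms. If $J\ge1$, it contributes at most $1401\rho^2$ by (10). If $J=0$ and $m_*\ge1$, it contributes at most $R^2/n_0\le2\rho^2$ by (6). If $m_*=0$, it is identically zero.

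The total variance is at most $9\cdot10^5\rho^2$. By Chebyshev's inequality, conditionally on earlier replicates, $|Y(\theta)-\bar f(\theta)|\le C_0\rho$ with probability at least $7/8$.

By the Azuma–Hoeffding inequality, at least half of the $4L$ replicates fail at $\theta$ with probability at most $e^{-L}$. A union bound over $\Theta$ costs at most $\delta/3$, which proves the error bound.

**Number of observations.** We have $m_j+m_{j+1}\le3(m_j+1)$ and $n_j(m_j+1)=T$. Calibration therefore uses $O(J^2LT)$ observations.

One run of $Z_j$ uses at most $8(J+1)m_j$ observations. Since $Qm_0\le T$, the first average in (4) uses $O((J+1)^2T)$. Each of the other $J$ averages uses $O(J^4T)$. The total over all replicates is $O((J+1)^5LT)$. ∎

### A.3 Proof of Theorem 4.2

Consider the run without a budget limit. Since $\sum_p2\delta_p=\delta$, Theorem 4.1 holds for all calls simultaneously with probability at least $1-\delta$. We work on this event.

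The reference $\theta_0$ is feasible, and every other eligible configuration satisfies $g\le\hat g+C_0\mathcal E_g(2^p)\le0$. So the output is always feasible.

In epoch $p$, every $\theta$ with $g(\theta)\le-2C_0\mathcal E_g(2^p)$ is eligible. For such $\theta$,

$$c(\theta_{\rm out})\le\hat c(\theta_{\rm out})+C_0\mathcal E_c(2^p)\le\hat c(\theta)+C_0\mathcal E_c(2^p)\le c(\theta)+2C_0\mathcal E_c(2^p).$$

Now halt after $\tau$ observations, and let $p$ be the first unfinished epoch. Summing the observation counts gives

$$\tau=O\big(2^p(p+1)^5\log(2^{p+1}|\Theta|/\delta)\big).$$

Either $2^p>\tau$, or $p\le\log_2\tau$ and we may substitute this bound into the logarithmic factors. In both cases $2^p\ge2T_\tau$ for a suitable $C_1$. So if $T_\tau\ge1$, epoch $p-1$ has finished and $2^{p-1}\ge T_\tau$. The claim follows because $\mathcal E$ is nonincreasing. ∎

### A.4 Proof of Corollary 1

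If $\Gamma\ge T$, use $\mathcal E\le B$. Otherwise, we claim that $w_{\Gamma-1}^2\le4\lambda\Gamma/T$.

We may assume $w_{\Gamma-1}>0$. Choose a list $S$ of $\Gamma$ configurations greedily, each with its feature farthest from the span of the preceding ones. All these distances are at least $w_{\Gamma-1}$. Repeat each configuration $r=\lfloor T/\Gamma\rfloor$ times. Successive Schur complements give

$$\frac\Gamma2\ge\gamma_T\ge\frac12\log\det\Big(I+\frac r\lambda K_{SS}\Big)\ge\frac\Gamma2\log\Big(1+\frac{rw_{\Gamma-1}^2}\lambda\Big).$$

Hence $w_{\Gamma-1}^2\le(e-1)\lambda/r\le4\lambda\Gamma/T$, as claimed.

In the first two terms of (1), indices $m\ge\Gamma-1$ therefore contribute at most $2B\sqrt{\lambda\Gamma/T}$. Smaller indices contribute at most $R\sqrt{\Gamma/T}$ and $B\Gamma/T$, respectively. The third term is at most $B/\sqrt T$. ∎

## B Tightness Results

Throughout, $C_{\min}=0$, $C_{\max}\ge B_c$ and $B_g\le1/2$. The tolerance $\epsilon_0$ is part of the instance and is known to the algorithm.

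A nonincreasing, eventually zero sequence $v$ with $v_0>0$ is a *bump profile* of $K$ if the following holds whenever $v_m>0$. There are $n=64(m+1)$ functions $b_1,\dots,b_n:\Theta\to[0,v_m]$ such that:

- each attains the value $v_m$;
- their supports are disjoint and avoid $\theta_0$;
- with $b_0\equiv v_m$, we have $K\succeq\sum_{i=0}^nb_ib_i^\top$.

The last condition is equivalent to $\|\sum_{i=0}^nx_ib_i\|_K\le\|x\|_2$ for all $x$.

**Theorem B.1.** *Let $v$ be a bump profile of $K$, and consider any algorithm that makes at most $T$ observations.*

1. *There is an instance with $g\equiv-B_gv_0/2$ on which $\mathrm{SR}\ge\mathcal E_c(T;v)/1024$ with probability at least $1/2$.*
2. *Suppose the algorithm is $\frac18$-correct and $\mathcal E_g(T;v)>0$. There is an instance with an optimum of margin at least $\mathcal E_g(T;v)/2048$ on which, with probability at least $1/2$, the algorithm returns $\theta_0$ and has regret $B_c/\|\mathbf 1_{\theta_0}\|_K$.*
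3. *Suppose the algorithm is nonadaptive, meaning that it chooses all its pairs $(\theta_t,q_t)$, possibly at random, before observing. For each $m\ge\lfloor T/Q\rfloor$, there is an instance with $g\equiv-B_gv_0/2$ on which, with probability at least $1/4$,*
$$\mathrm{SR}\ge2^{-14}B_cv_m\min\{1,\sqrt{(m+1)/T}\}.$$

*Proof.* Fix $m$ with $v_m>0$, and put

$$n=64(m+1),\qquad h=\frac T{m+1},\qquad t=\lfloor h/8\rfloor,\qquad\beta=\frac{Bv_m}2.$$

Each instance is built from a $Q\times n$ array $(x_{q,i})$ whose rows have norm at most 1. An observation in the support of $b_i$ will reveal at most one entry of column $i$, multiplied by a known number of absolute value at most $\beta$, plus noise.

**Three pairs of column laws.** In each pair, the *null* column has average exactly 0 and the *alternative* column has average exactly $a$. We show that the transcripts of any $t$ adaptive observations of the column differ by at most $1/8$ in total variation.

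*(a) Noise.* The null column is zero. The alternative is constant, with $\beta a=\frac12\min\{Bv_m,R/\sqrt h\}$. The noise is $\mathcal N(0,R^2)$, where $R>0$. The KL divergence is at most $t(\beta a)^2/(2R^2)\le1/64$, and Pinsker's inequality applies.

*(b) Rare queries.* Let $m\ge\lfloor T/Q\rfloor$, so that $h<Q$. There is no noise, and the null column is zero. The alternative is the indicator of a uniformly random set of $l=\min\{Q,\lfloor Q/h\rfloor\}$ queries. The two runs agree unless the null run touches this set, which has probability at most $tl/Q\le1/8$. Here $a\ge\frac12\min\{1,1/h\}$.

*(c) Random signs.* Let $m\ge\lfloor T/Q\rfloor$ and $h\ge256$, with no noise. Put $Q'=2\lfloor Q/2\rfloor$ and $l=\lfloor Q'/(8\sqrt h)\rfloor\ge1$. The first $Q'$ entries are uniformly random signs, conditioned to sum to $0$ under the null and to $2l$ under the alternative. Any remaining entry is zero. Thus $a=2l/Q\ge1/(16\sqrt h)$.

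We have $t\le Q'/4$. For each newly revealed sign, the null probability $p_0$ of a plus therefore lies in $[1/3,2/3]$, and the alternative probability $p_1$ exceeds it by at most $4l/(3Q')$. Each step adds at most

$$\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{8l^2}{Q'^2}$$

to the KL divergence of the alternative from the null. The total is at most $1/64$, and Pinsker's inequality applies again.

**The arrays.** Under $\mathbb P_0$, all columns are independent null columns. Under $\mathbb P_i$, column $i$ follows the alternative law instead. In case (c) we divide all entries by $\sqrt n$, and write $a$ for the resulting average. In every case the rows have norm at most 1.

Assume $\mathcal E(T;v)>0$, since otherwise there is nothing to prove in parts 1 and 2. Choose $m$ and the case according to the largest term of (1).

- For the first term, (a) makes $\beta a$ half of that term.
- For the second term, (b) makes $\beta a$ at least a quarter of it.
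- For the third term with $h\ge256$, (c) gives $\beta a\ge Bv_m/(256\sqrt T)$.
- For the third term with $h<256$, (b) gives $\beta a\ge Bv_m/1024$.

In every case, $\beta a\ge\mathcal E(T;v)/1024$.

Let $T_i$ count the observations in the support of $b_i$. On every run, fewer than $n/8$ indices have $T_i>t$. For any event $\mathcal A$ determined by the run,

$$\big|\mathbb P_i(\mathcal A,\,T_i\le t)-\mathbb P_0(\mathcal A,\,T_i\le t)\big|\le1/8.\tag{12}$$

To see this, stop the algorithm just before its $(t+1)$-th observation in that support. The other columns have the same law under both measures, so they can be treated as internal randomness.

Each probability bound below is an average over arrays, and hence holds for at least one array.

**Proof of part 1.** Take $\ell_s\equiv1/2$ and $\epsilon_0=B_gv_0$, so that $\ell_g\equiv-B_gv_0/2$. Set

$$\ell_c(\cdot,q)=\frac{B_c}2\Big(b_0-\sum_{i=1}^nx_{q,i}b_i\Big).\tag{13}$$

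This function has norm at most $B_c$ and takes values in $[0,B_c]$.

Averaging over $i$ yields an index with

$$\mathbb P_0(T_i\le t,\ b_i(\theta_{\rm out})=0)\ge1-\tfrac18-\tfrac1{64}.$$

By (12), the same event has probability more than $1/2$ under $\mathbb P_i$. There $c=\frac{B_c}2(b_0-ab_i)$, so on this event the regret is $\beta a$.

**Proof of part 2.** Take $\ell_c(\cdot,q)=B_c\mathbf 1_{\theta_0}/\|\mathbf 1_{\theta_0}\|_K$, observed without noise. For a small $\kappa>0$, set $s_0=\frac12-\kappa$, $\epsilon_0=2\kappa$ and

$$\ell_g(\cdot,q)=\kappa(1-2\cdot\mathbf 1_{\theta_0})-\frac{B_g}2\sum_{i=1}^nx_{q,i}b_i .$$

Choose $\kappa\le\min\{1/8,\beta a/2\}$ small enough that the first term has norm at most $B_g/2$. Then Assumption 2 holds, $\ell_s\in[0,1]$ and $s(\theta_0)=1/2$.

Under $\mathbb P_0$, only $\theta_0$ is feasible, so it is returned with probability at least $7/8$. Some index $i$ therefore has $\mathbb P_0(T_i\le t,\ \theta_{\rm out}=\theta_0)\ge3/4$. By (12), $\mathbb P_i(\theta_{\rm out}=\theta_0)\ge5/8$. Under $\mathbb P_i$, a maximizer of $b_i$ has cost zero and margin $\beta a-\kappa\ge\beta a/2$, which proves the claim.

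**Proof of part 3.** If $h<256$, the claim follows from part 1 and the second term of (1). Otherwise, choose $i$ with $\Pr[T_i>t]\le1/8$. By nonadaptivity, this probability is the same on all instances.

Use (13) with all other columns zero. Draw column $i$ from the unscaled alternative law in (c), or from its negative. For $t$ observations, each of these laws is within $1/8$ of the null law.

Under the null, the events $\{T_i\le t,\ b_i(\theta_{\rm out})\le v_m/2\}$ and $\{T_i\le t,\ b_i(\theta_{\rm out})>v_m/2\}$ have total probability at least $7/8$. So either the first has probability at least $5/16$ under the positive law, or the second does under the negative law. In both cases the regret on that event is at least $\beta a/2\ge B_cv_m/(64\sqrt h)$. ∎

**Proof of Corollary 2.** Enumerate $\Theta$ as $\theta^1,\dots,\theta^{|\Theta|}$, with $\theta_0$ last. Take orthonormal vectors $e,e',e_1,e_2,\dots$, and set

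$$\sigma_i=\frac{u_{\min\{\lfloor(i-1)/64\rfloor,\ \bar m-1\}}}{\sqrt2},\qquad\phi(\theta^i)=\frac e{\sqrt2}+\sqrt{\tfrac12-\sigma_i^2}\;e'+\sigma_ie_i .$$

The resulting kernel has unit diagonal and dominates $\frac12\mathbf 1\mathbf 1^\top+\operatorname{diag}(\sigma_i^2)$. It is therefore positive definite. Multiples of the indicators of the first $64(m+1)$ configurations show that $v=u/\sqrt2$ is a bump profile. Statements 2 and 3 now follow from Theorem B.1.

For $128\le m<|\Theta|$, projecting onto $e,e',e_1,\dots,e_{m-2}$ gives $w_m\le\sigma_{m-1}\le u_{\lfloor m/128\rfloor}$, where we used $|\Theta|\le128\bar m$. For all other $m$, the inequality $w_m\le u_{\lfloor m/128\rfloor}$ is trivial. Statement 1 follows from (2). ∎

**Proof of Corollary 3.** For the upper bound, use $w_m\le\mathbf 1\{m<|\Theta|\}$ in (1). This gives

$$\mathcal E(T)\le\max\Big\{R\sqrt{|\Theta|/T},\ \ B\,\mathbf 1\{T<|\Theta|Q\}\max\{|\Theta|/T,\ T^{-1/2}\}\Big\}.$$

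Hence $T=O(H_c(\varepsilon)+H_g(\Delta))$ ensures $2C_0\mathcal E_c(T)\le\varepsilon$ and $2C_0\mathcal E_g(T)\le\Delta$. Now apply Theorem 4.2 with $\delta=1/8$, halting after $\tilde O(T)$ observations.

For the lower bound, let $d_H$ be the Hamming distance. Both kernels have the form $\mathbb E\,e^{-\omega d_H}$. For the squared exponential kernel, $\omega=1/2$. For the Matérn kernel, $\omega=5/(4Z)$ with $Z\sim\mathrm{Gamma}(5/2,1)$, by the integral representation of the modified Bessel function.

For fixed $\omega$, the matrix with entries $e^{-\omega d_H}$ is the $N$-th Kronecker power of $(1-e^{-\omega})I+e^{-\omega}\mathbf 1\mathbf 1^\top$. Keeping only the two extreme terms of its expansion gives

$$K\succeq\kappa_N(I+\mathbf 1\mathbf 1^\top),\qquad\kappa_N=\min\{\mathbb E(1-e^{-\omega})^N,\ \mathbb E\,e^{-N\omega}\}>0.$$

Thus $v_m=\sqrt{\kappa_N}\,\mathbf 1\{m<\bar m\}$ is a bump profile, and $\|\mathbf 1_{\theta_0}\|_K\le\kappa_N^{-1/2}$. By (1), $\mathcal E(T;v)$ is at least each of

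$$\min\{B\sqrt{\kappa_N},\ R\sqrt{\bar m/T}\}\qquad\text{and}\qquad B\sqrt{\kappa_N}\,\mathbf 1\{T<\bar mQ\}\max\big\{\min\{1,\bar m/T\},\ T^{-1/2}\big\}.$$

Recall that $\bar m\ge|\Theta|/128$, and take $a_N$ small enough. Then $T\le2a_NH_c(\varepsilon)$ implies $\mathcal E_c(T;v)>1024\varepsilon$, and $T\le2a_NH_g(\Delta)$ implies $\mathcal E_g(T;v)\ge2048\Delta$. We also have $B_gv_0/2\ge\Delta$ and $B_c/\|\mathbf 1_{\theta_0}\|_K>\varepsilon$. Parts 1 and 2 of Theorem B.1 therefore rule out both ranges of $T$, which proves the lower bound.

The nonadaptive row of Table 1 follows in the same way from part 1 and from part 3 with $m=\bar m-1$. ∎
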